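# Oblivious Differentially Private Mechanisms from Small Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhaskara, Dadush, Krishnaswamy and Talwar [BDKT12] showed that a private mechanism for $d$ linear queries may be assumed to add *oblivious* noise, that is, noise independent of the database. Their symmetrization argument runs the mechanism on a fake database of size about $n/\varepsilon$, where $n$ is the number of record types and is often exponential in $d$. We ask how many records such an argument needs.

For $(\varepsilon,\delta)$-differential privacy the answer does not depend on $n$. Fix $c>0$. A mechanism that works only on ordinary databases of at most $O((d/\varepsilon)(\varepsilon/\delta)^c)$ records yields oblivious noise with the same privacy parameters and, up to a constant factor, the same error. This holds for every query matrix and every error norm, and the noise protects real-valued databases of any size. For constant $\varepsilon$ and inverse polynomial $\delta$, it follows that $d^{1+c}$ records suffice, while $\Omega(d)$ are necessary.

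The same method shows that approximate privacy is hereditary pure privacy. Once $\varepsilon/\delta$ exceeds a constant times $d^{1+c}$, the optimal $(\varepsilon,\delta)$-private error of a matrix is within a constant factor of the optimal $\varepsilon$-private error of its hardest $\varepsilon/\delta$ columns.

**Keywords:** Differential privacy, oblivious noise, symmetrization

## 1. INTRODUCTION

The simplest way to release statistics privately is to compute them exactly and add noise from a fixed distribution. Mechanisms of this kind are easy to analyze, since all their properties are properties of one distribution. But they ignore the data, and on small databases a mechanism that adapts to the data can be far more accurate [BLR08]. We study the database size at which this advantage ends.

A database is a histogram $x\in\mathbb Z_+^n$ over $n$ record types. The queries form a $d\times n$ matrix $F$ with columns $f_1,\dots,f_n$, and the true answer is $Fx$. We compare the following two objects.

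**Definition 1.1.** *An $(\varepsilon,\delta)$-private mechanism on $m$ records* is a randomized map $M$ from $\{x\in\mathbb Z_+^n:|x|_1\le m\}$ to $\mathbb R^d$ such that
$$\Pr[M(x)\in B]\le e^\varepsilon\Pr[M(x')\in B]+\delta$$
for all Borel $B$ whenever $|x-x'|_1=1$.

*An $(\varepsilon,\delta)$-private noise for $F$* is a random vector $Z$ such that, for all Borel $B$ and all $x,x'\in\mathbb R^n$, with $t=|x-x'|_1$,
$$\Pr[Fx+Z\in B]\le e^{\varepsilon t}\Pr[Fx'+Z\in B]+\delta\,\frac{e^{\varepsilon t}-1}{e^\varepsilon-1}.$$

The second condition is the usual group privacy bound, imposed for all real group sizes. For $\delta=0$ it is the privacy definition of [BDKT12].

**Error of the Mechanism.** Fix any norm $\|\cdot\|$ on $\mathbb R^d$ and any $q\in[1,2]$. The error of a random vector is $\mathrm{err}(X)=(\mathbb E\|X\|^q)^{1/q}$, and the error of $M$ is $\sup_x\mathrm{err}(M(x)-Fx)$. Let $\mathrm{err}_m(F,\varepsilon,\delta)$ be the infimum of the error over private mechanisms on $m$ records. Let $\mathrm{obl}(F,\varepsilon,\delta)$ be the infimum over private noises. Clearly $\mathrm{err}_m\le\mathrm{obl}$. Throughout, $C$ denotes an absolute constant.

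Theorem 4.3 of [BDKT12] gives a converse for mechanisms defined on all of $\mathbb R^n$. It draws a fake database $x'$ with independent Laplace coordinates and uses $M(x')-Fx'$ as the noise. This database has expected size $n/\varepsilon$. For low-order contingency tables, the application given there, $n$ is exponential in the number of attributes while $d$ is polynomial. The argument then says nothing about databases of polynomial size.

**Our Results.** We show that the number of record types plays no role.

**Theorem 1.2.** *Let $0<\delta\le\varepsilon\le1$ and $\delta_0\ge0$. Put*
$$\tau=\frac{\delta_0}{\varepsilon}+\frac d{\varepsilon m},\qquad J=\left\lceil\frac{\ln(2\varepsilon/\delta)}{\ln(1/\tau)}\right\rceil .$$
*If $\tau\le2^{-15}$, then for every $F$ and every norm,*
$$\mathrm{obl}(F,\varepsilon,\delta)\le CJ\cdot\mathrm{err}_m(F,\varepsilon,\delta_0).$$
*For the Euclidean norm with $q=2$, the factor $J$ can be replaced by $\sqrt J$.*

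**Corollary 1.3.** *Let $c,\varepsilon\in(0,1]$ and $0<\delta\le2^{-16}\varepsilon$. If $m\ge (d/\varepsilon)\max\{2^{16},(\varepsilon/\delta)^c\}$, then*
$$\mathrm{err}_m(F,\varepsilon,\delta)\le\mathrm{obl}(F,\varepsilon,\delta)\le (C/c)\,\mathrm{err}_m(F,\varepsilon,\delta).$$

In the standard regime of constant $\varepsilon$ and $\delta=m^{-\Theta(1)}$, the optimal error therefore grows by at most a constant factor beyond $d^{1+c}$ records. The threshold cannot be lowered below order $d/\varepsilon$ (Section 3.3).

Lower bounds for oblivious noise now apply to arbitrary mechanisms on small databases. Here is one example. Let
$$\Gamma(F)=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq f_if_i^{T}\text{ for all }i\}.$$
Gaussian noise with covariance proportional to the optimal $\Sigma$ is $(\varepsilon,\delta)$-differentially private with mean squared error $O(\Gamma(F)\log(1/\delta)/\varepsilon^2)$.

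**Corollary 1.4.** *If $\varepsilon\le1$, $\delta\le2^{-16}\varepsilon$ and $m\ge2^{16}d/\varepsilon$, then every $(\varepsilon,\delta)$-private mechanism on $m$ records has worst-case expected $\ell_2^2$ error at least $\Gamma(F)/(C\varepsilon^2)$.*

Our second theorem expresses the dependence on $\delta$ through the pure optimum. Let $F_T$ be the submatrix with columns in $T$.

**Theorem 1.5.** *Let $0<\delta\le\varepsilon\le1$, and put*
$$\mathrm{her}=\max_{|T|\le\varepsilon/\delta}\mathrm{obl}(F_T,\varepsilon,0).$$
*Then $\mathrm{her}\le C\,\mathrm{obl}(F,\varepsilon,\delta)$. If $\varepsilon/\delta\ge2^{15}d^{1+c}$ for some $c\in(0,1]$, then also $\mathrm{obl}(F,\varepsilon,\delta)\le(C/c)\,\mathrm{her}$.*

### A Note about the Model

The geometric lower bounds of [HT10, BDKT12] are proved for mechanisms defined on real vectors. Hardt and Talwar transfer theirs to integer databases when $\varepsilon$ is small and the database is large. De [De11] gives direct proofs for particular queries, and points out that it is unclear whether a mechanism can always be extended to fractional databases. Whether the two models can have different errors is left open in [BDKT12]. For approximate privacy, Corollary 1.3 shows that they agree up to a constant factor.

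In Definition 1.1, neighbors differ by adding or removing a record. If they differ by replacing a record, the same proofs apply to the matrix with columns $f_i-f_j$.

### Open Problems

Theorem 1.2 gives nothing for target $\delta=0$, and its factor grows when $\delta/\varepsilon$ is superpolynomially small in $\varepsilon m/d$. We do not claim that this growth is optimal. Our constants are large. The distribution of the fake records comes from a fixed point theorem, so the reduction is existential, and an efficient version would be of interest. So would a version for concentrated differential privacy.

### Related Work

Symmetrization by translations is a relative of the Hunt–Stein theorem in statistics. It was introduced for private linear queries in [BDKT12], and used there to extend the bounds of Kasiviswanathan et al. [KRSU10] for oblivious noise. Edmonds, Nikolov and Ullman [ENU20] adapted it to integer databases and proved the bound of Corollary 1.4 for sufficiently large $m$. Their fake database again populates every record type. The recent lower bound for continual counting in [BDL26] also passes through oblivious mechanisms; there $n=d$.

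The closest result at our database sizes is due to Nikolov, Talwar and Zhang [NTZ13]. Building on the hereditary discrepancy bound of [MN12], they show that a Gaussian mechanism is within $O(\log^2d\,\log(1/\delta))$ of the optimal $\ell_2^2$ error on $d$ records. Corollary 1.4 removes the $\log^2d$ at $O(d/\varepsilon)$ records, and Corollary 1.3 gives a constant factor in every norm. Nikolov and Tang [NT24] prove related lower bounds for unbiased mechanisms.

Fingerprinting arguments [BUV14, SU16, LT25] also run a mechanism on independent samples. They conclude with a lower bound on its error, whereas we conclude with another mechanism. Lin et al. [LWMW25] convert approximate privacy to pure privacy when $\delta$ is exponentially small in the dimension. For linear queries, the first half of Theorem 1.5 needs only $\delta\le\varepsilon/n$.

### Techniques

A small fake database omits most record types, so the argument of [BDKT12], which shifts the count of one type, is not available. We use information instead. Suppose $M$ has error $\alpha$, and blur its error vector with independent noise of size $\alpha$. The result carries only $O(d)$ bits about the database. If the database consists of $k\gg d$ independent records, the blurred error thus hardly depends on the presence of a typical record. By privacy, the *output* hardly depends on it either. These two statements together force the law of the error to be stable under a shift by that record's column. A suitable distribution of the records makes every column typical.

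This gives noise that is private at the scale of $1/\varepsilon$ records, with failure probability about $d/(\varepsilon m)$. Two convolution steps finish the proof. The first raises the failure probability to a power. The second passes from the columns to the whole body $K=FB_1^n$, including arbitrarily short shifts.

Several ingredients are borrowed. Splitting mutual information over independent coordinates and passing to Hellinger distance is standard in information complexity [BJKS04]; see also [SZ20]. Our halving step rests on the identity behind the independence of the binary digits of a geometric variable, used for noise generation in [DKM+06]. In one dimension, discrete Laplace noise is converted to continuous Laplace noise by convolution in [HIPS26]. Theorem 1.5 uses Plünnecke's inequality in the form given by Petridis [Pet12].

## 2. PRELIMINARIES

For a measure $\mu$ on $\mathbb R^d$, let $T_s\mu$ be its translate by $s$. We write $*$ for convolution and $\wedge$ for the minimum of two measures. We identify random vectors with their laws when convenient.

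### 2.1 Privacy

**Definition 2.1.** A random vector $X$ is *$(\Lambda,\beta)$-stable along $s$* if $\Pr[X\pm s\in B]\le\Lambda\Pr[X\in B]+\beta$ for both signs and all Borel $B$.

For $\gamma\ge0$, let $D_\gamma(\mu,\nu)$ be the least $a\ge 0$ such that, for all Borel $B$,
$$\mu(B)+\gamma\le e^a(\nu(B)+\gamma)\quad\text{and}\quad\nu(B)+\gamma\le e^a(\mu(B)+\gamma).$$
This quantity satisfies the triangle inequality and is nonincreasing in $\gamma$. It does not increase when both measures are convolved with the same probability measure. By definition, $Z$ is an $(\varepsilon,\delta)$-private noise exactly when
$$D_\gamma(Z,Z+Fv)\le\varepsilon|v|_1\quad\text{for all }v\in\mathbb R^n,\qquad\text{where }\gamma=\frac\delta{e^\varepsilon-1}.\tag{1}$$
For $\varepsilon\le1$ this $\gamma$ lies in $[\delta/(2\varepsilon),\,\delta/\varepsilon]$.

**Fact 2.2.** *If $\delta\le\varepsilon$ and $Z$ satisfies (1), then $\mathbb E|Z|\ge|f_i|/(32\varepsilon)$ for every seminorm $|\cdot|$ and every $i$.*

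**Proof:** Let $s=f_i/(4\varepsilon)$ and $B=\{u:|u|<|s|/2\}$. Since $\gamma\le1$,
$$\Pr[Z\in B]-\Pr[Z+s\in B]\le2(1-e^{-1/4})\le1/2.$$
If $Z+s\in B$ then $Z\notin B$. Hence $\Pr[Z\notin B]\ge1/4$, and $\mathbb E|Z|\ge|s|/8$. ∎

### 2.2 Information

Let $H(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It is continuous in total variation, and $H(\nu,\mu)\le\mathrm{KL}(\nu\|\mu)$. For $a,b\ge0$ and $\eta>0$ we have $a\le(1+\eta)b+(1+1/\eta)(\sqrt a-\sqrt b)^2$. Integrating gives
$$\nu(B)\le(1+\eta)\mu(B)+(1+1/\eta)H(\mu,\nu).\tag{2}$$

We use two standard properties of mutual information, besides data processing. First, $I(X;V)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid V)\,\|\,\omega)$ for every probability measure $\omega$. Second, $\sum_jI(X;V_j)\le I(X;V_1,\dots,V_k)$ when the $V_j$ are independent.

## 3. THE OBLIVIOUS MECHANISM

We need less than a mechanism on $m$ records: the types of the records may be public, with only their presence kept private.

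Fix $s_1,\dots,s_n\in\mathbb R^d$. A *bit mechanism* for a list $\mathbf i=(i_1,\dots,i_k)\in[n]^k$ is a randomized map $M_{\mathbf i}:\{0,1\}^k\to\mathbb R^d$ that estimates $\sum_jb_js_{i_j}$. Its privacy refers to flipping one bit, and its error is the worst case over $b$.

**Theorem 3.1.** *Suppose every list in $[n]^k$ has a $(1,\beta_0)$-private bit mechanism of error at most $\alpha$, where $\alpha>0$ and $\tau=\beta_0+d/k\le2^{-14}$. Let $0<\gamma\le1/2$ and $J=\lceil\ln(1/\gamma)/\ln(1/\tau)\rceil$. Then there is a random vector $Z$ with $\mathrm{err}(Z)\le CJ\alpha$ and*
$$D_\gamma\Big(Z,\ Z+\sum_iv_is_i\Big)\le|v|_1\qquad\text{for all }v\in\mathbb R^n.$$
*For the Euclidean norm with $q=2$, one can have $\mathrm{err}(Z)\le C\sqrt J\,\alpha$.*

The noise is generated by the following two procedures. The distribution $p$ on $[n]$ is supplied by Lemma 3.2, and $N=N(44)$ by Lemma 3.4.

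> **procedure** Sample$(p,\eta)$
> 1. Draw $i_1,\dots,i_k\sim p$ and uniform bits $b_1,\dots,b_k$, all independent.
> 2. Let $X_0=M_{\mathbf i}(b)-\sum_jb_js_{i_j}$.
> 3. Draw $U$ independently, with density proportional to $\exp\!\big(-\frac dq\,\|u\|^q/(\eta\alpha)^q\big)$.
> 4. Return $X=X_0+U$.

> **procedure** Noise
> 1. Let $Y$ denote a sum of $4J$ independent outputs of Sample$(p,1)$.
> 2. Using independent copies of $Y$, form
> $$W=Y_0+\sum_{j\ge1}2^{-j}\,(Y_{j,1}+\dots+Y_{j,Nj}).\tag{3}$$
> 3. Return $Z=6W$.

The analysis rests on three lemmas. The first is proved in Section 4, and the other two in Section 5.

**Lemma 3.2.** *Let $\varepsilon,\eta\in(0,1]$. Suppose every list in $[n]^k$ has an $(\varepsilon,\beta_0)$-private bit mechanism of error at most $\alpha$. Then there is a distribution $p$ for which the output $X$ of* Sample$(p,\eta)$ *has error at most $(1+\eta)\alpha$ and is*
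$$\Big((1+\eta)^2e^\varepsilon,\ \ (1+\eta)\beta_0+\frac{22\,d\ln(1+1/\eta)}{\eta k}\Big)\text{-stable}$$
*along every $s_i$.*

**Lemma 3.3.** *If $X$ is $(\Lambda,\beta)$-stable along $s$, then a sum of $2t$ independent copies of $X$ is $(4\Lambda,(8\beta)^t)$-stable along $s$.*

**Lemma 3.4.** *For every $\Lambda\ge2$ there is an integer $N=N(\Lambda)$ with the following property. Let $0\le\gamma\le1/2$, and let $Y$ have finite error and be $(\Lambda,\gamma)$-stable along every $s_i$. Then the vector $W$ in (3) has $\mathrm{err}(W)\le(1+2N)\,\mathrm{err}(Y)$ and*
$$D_\gamma\Big(W,\ W+\sum_iv_is_i\Big)\le(2+\ln\Lambda)\,|v|_1\qquad\text{for all }v\in\mathbb R^n.$$

### 3.1 Privacy Analysis

By Lemma 3.2 with $\varepsilon=\eta=1$, the vector $X$ is $(11,16\tau)$-stable along every $s_i$. Since $128\tau\le\sqrt\tau$, Lemma 3.3 with $t=2J$ shows that $Y$ is $(44,\tau^J)$-stable, and $\tau^J\le\gamma$. Finally $2+\ln44<6$, so Lemma 3.4 gives the required bound for $Z=6W$.

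### 3.2 Error Analysis

We have $\mathrm{err}(X)\le2\alpha$. By Minkowski's inequality $\mathrm{err}(Y)\le8J\alpha$, and so $\mathrm{err}(Z)\le48(1+2N)J\alpha$.

In the Euclidean case with $q=2$, first replace $X$ by $X-\mathbb EX$. This preserves stability and does not increase the error. Variances now add, so $\mathrm{err}(Y)\le4\sqrt J\,\alpha$. This proves Theorem 3.1. ∎

### 3.3 From Records to Bits

**Proof of Theorem 1.2:** Let $M$ be an $(\varepsilon,\delta_0)$-private mechanism on $m$ records with error at most $\alpha$. Put
$$g=\lfloor1/\varepsilon\rfloor\ge\frac1{2\varepsilon},\qquad k=\lfloor m/g\rfloor\ge\frac{\varepsilon m}2,\qquad s_i=gf_i.$$
Define $M_{\mathbf i}(b)=M(g\sum_jb_je_{i_j})$, which has error at most $\alpha$. Flipping a bit adds or removes $g$ records. By group privacy, $M_{\mathbf i}$ is $(1,\beta_0)$-private with $\beta_0=2\delta_0/\varepsilon$.

Thus $\beta_0+d/k\le2\tau\le2^{-14}$. Apply Theorem 3.1 with $\gamma=\delta/(2\varepsilon)$; its parameter $J$ is at most twice that of Theorem 1.2. We obtain $Z$ with $D_\gamma(Z,Z+Fv)\le|v|_1/g\le2\varepsilon|v|_1$. Hence $2Z$ satisfies (1). ∎

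**Proof of Corollary 1.3:** Take $\delta_0=\delta$. Both terms of $\tau$ are at most $\min\{2^{-16},(\delta/\varepsilon)^c\}$. So $\tau\le2^{-15}$ and $\ln(1/\tau)\ge\frac{15}{16}c\ln(\varepsilon/\delta)$, which gives $J=O(1/c)$. ∎

**Proof of Corollary 1.4:** Apply Theorem 1.2 with the given additive parameter as $\delta_0$, and with target parameters $(\varepsilon,\varepsilon)$. Then $J=1$. Let $Z$ be the resulting noise. Fact 2.2 for the seminorms $|\langle\theta,\cdot\rangle|$ shows that $(32\varepsilon)^2\,\mathbb E[ZZ^T]\succeq f_if_i^T$ for every $i$. Therefore $\mathbb E\|Z\|_2^2\ge\Gamma(F)/(32\varepsilon)^2$. ∎

**Note.** Order $d/\varepsilon$ records are necessary. Take $F=I_d$ with the $\ell_1$ norm. Answering $0$ shows that $\mathrm{err}_m\le m$. Fact 2.2, applied to each coordinate, shows that $\mathrm{obl}\ge d/(32\varepsilon)$.

## 4. SYMMETRIZATION BY SAMPLING

We now prove Lemma 3.2. Let $\mu$ be the law of $X$, and put $V_j=(i_j,b_j)$. For $i\in[n]$ and $a\in\{0,1\}$, let $\mu_{i,a}$ be the law of the output of a modified run of Sample, in which a uniformly random position $j$ is overwritten by $V_j=(i,a)$ after Step 1. This is defined even when $p_i=0$. Put
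$$\Delta_i(p)=\tfrac12\big(H(\mu_{i,0},\mu)+H(\mu_{i,1},\mu)\big).$$

We first bound $\Delta_i$ on average, and then choose $p$ so that the bound holds for every $i$.

**Lemma 4.1.** *For every $p$ we have $\mathrm{err}(X)\le(1+\eta)\alpha$ and $\sum_ip_i\Delta_i(p)\le \frac dk\ln(1+1/\eta)$.*

**Proof:** A density on $\mathbb R^d$ proportional to $e^{-\lambda\|u\|^q}$ has $q$-th moment $d/(q\lambda)$, as one sees by differentiating its normalizing constant in $\lambda$. So $\mathrm{err}(U)=\eta\alpha$. Also $\mathrm{err}(X_0)\le\alpha$, and the first claim follows.

Let $\varphi$ be the density of $U$, and put $R=1+1/\eta$. We use the law of $RU$ as the reference measure $\omega$:
$$I(X;X_0)\le\mathbb E\ln\frac{\varphi(U)}{R^{-d}\varphi(X/R)}
=d\ln R+\frac dq\left(\frac{\mathbb E\|X\|^q}{((1+\eta)\alpha)^q}-1\right)\le d\ln R.$$
Now use $H\le\mathrm{KL}$ and the convexity of $\mathrm{KL}$, then the independence of the $V_j$, and then data processing:
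$$\sum_ip_i\Delta_i(p)\le\frac1k\sum_jI(X;V_j)\le\frac1kI(X;V_1,\dots,V_k)\le\frac1kI(X;X_0).\qquad∎$$

**Lemma 4.2.** *There is a $p$ with $\Delta_i(p)\le\frac dk\ln(1+1/\eta)$ for every $i\in[n]$.*

**Proof:** The laws $\mu$ and $\mu_{i,a}$ are mixtures of finitely many fixed measures, with weights that are polynomials in $p$. Hence the vector $\Delta(p)$ depends continuously on $p$.

Let $\Pi$ be the Euclidean projection onto the probability simplex. By Brouwer's theorem, the map $p\mapsto\Pi(p+\Delta(p))$ has a fixed point $p$. The optimality condition for the projection gives $\langle\Delta(p),e_i-p\rangle\le0$ for every $i$. So each $\Delta_i(p)$ is at most the average bounded in Lemma 4.1. ∎

**Proof of Lemma 3.2:** Take $p$ from Lemma 4.2 and fix $i$. In the modified run, condition on the position $j$, on the other pairs $V_l$, and on $U$. The list $\mathbf i$ is then the same for $a=0$ and $a=1$. In both cases,
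$$X+as_i=M_{\mathbf i}(b)-\sum_{l\ne j}b_ls_{i_l}+U.$$
The privacy of $M_{\mathbf i}$ therefore gives
$$T_{s_i}\mu_{i,1}(B)\le e^\varepsilon\mu_{i,0}(B)+\beta_0,\qquad\mu_{i,0}(B)\le e^\varepsilon\,T_{s_i}\mu_{i,1}(B)+\beta_0.\tag{4}$$

Apply (2), then (4), then (2) again along the chain
$$T_{s_i}\mu,\quad T_{s_i}\mu_{i,1},\quad\mu_{i,0},\quad\mu.$$
Since $H$ is translation invariant, this yields
$$T_{s_i}\mu(B)\le(1+\eta)^2e^\varepsilon\mu(B)+(1+\eta)\beta_0+(1+\eta)e^\varepsilon(1+1/\eta)\cdot2\Delta_i(p).$$
The last term is at most $22\Delta_i(p)/\eta$. Traversing the chain backwards gives the same inequality with $\mu$ and $T_{s_i}\mu$ exchanged, which is the required inequality for $-s_i$. ∎

**Note.** With $s_i=f_i$, $k=m$ and $\eta\ll\varepsilon$, Lemma 3.2 gives a nearly lossless symmetrization for integer databases. The error, $\varepsilon$ and $\delta$ all change by factors $1+o(1)$ once $m\gg d\ln(1/\eta)/(\eta\delta)$, again independently of $n$.

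## 5. FROM THE COLUMNS TO THE BODY $K$

Both steps in this section combine independent copies of a noise, with weights that do not depend on the direction $s$. Only the analysis depends on $s$, so all directions are handled at once.

### 5.1 Reducing the Failure Probability

A sum can be shifted by shifting any one of its terms, so we need only find terms that are safe to shift.

**Proof of Lemma 3.3:** Let $\mu$ be the law of $X$. Let $A$ be the positive set in a Hahn decomposition of $\mu-2\Lambda T_{-s}\mu$. Stability gives
$$\mu(A)\le\Lambda T_{-s}\mu(A)+\beta\le\mu(A)/2+\beta,$$
so $\mu(A)\le2\beta$. On the complement we have $T_s(\mu|_{A^c})\le2\Lambda\mu$.

Let $Y=X_1+\dots+X_{2t}$. Conditioning on the other terms, the last inequality gives
$$\Pr[Y+s\in B,\ X_j\notin A]\le2\Lambda\Pr[Y\in B]\qquad\text{for each }j.$$
At least $t$ of the terms lie outside $A$, except with probability at most $\binom{2t}t(2\beta)^t\le(8\beta)^t$. Hence
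$$\Pr[Y+s\in B]\le\frac1t\sum_{j=1}^{2t}\Pr[Y+s\in B,\ X_j\notin A]+(8\beta)^t\le4\Lambda\Pr[Y\in B]+(8\beta)^t.$$
The same argument applies to $-s$. ∎

### 5.2 Halving the Shift

Stability along $s$ says nothing about $s/2$, since the noise could be supported on a lattice. For $h\in\mathbb R^d$ and $r\in(0,1]$, consider the operator
$$P=\frac{\mathrm{Id}+rT_h}{1+r},$$
which adds an independent Bernoulli multiple of $h$. It satisfies
$$(\mathrm{Id}-rT_h)P=\frac{\mathrm{Id}-r^2T_{2h}}{1+r}.\tag{5}$$
By this identity, $P$ converts a privacy inequality for the shift $2h$ into one for the shift $h$ with half the parameter. Applying $P$ once for every column would add too much noise. We show instead that a sum of stable vectors already has $P$ as an approximate factor.

Put $\theta=1-1/(4\Lambda)$ and $\xi_L=L\theta^{L-1}$.

**Lemma 5.1.** *Let $\mu$ be $(\Lambda,\gamma)$-stable along $h$, with $\gamma\le1/2$. For all $r\in(0,1]$ and $L\ge1$, there are nonnegative measures $\kappa,\rho$ with $\mu^{*L}=P\kappa+\rho$ and*
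$$\rho(B)\le\xi_L\big(\mu^{*L}(B)+\gamma\big)\qquad\text{for all Borel }B.$$

**Proof:** Let $\sigma=\mu\wedge T_{-h}\mu$. Both $\sigma$ and $T_h\sigma$ are at most $\mu$, so $\sigma/2\le P\sigma\le\mu$.

By stability, the measure $\zeta=(\mu-\Lambda T_{-h}\mu)_+$ has mass at most $\gamma$. Moreover $\Lambda\sigma\ge\mu\wedge\Lambda T_{-h}\mu=\mu-\zeta$. Thus $\rho_1=\mu-P\sigma$ satisfies
$$0\le\rho_1\le\Big(1-\frac1{2\Lambda}\Big)\mu+\frac\zeta{2\Lambda}.$$

Expand $\mu^{*L}=(P\sigma+\rho_1)^{*L}$. Every term other than $\rho=\rho_1^{*L}$ contains a factor $P\sigma$. Since $P$ commutes with convolution, these terms sum to $P\kappa$ for some $\kappa\ge0$.

Put $x=1-1/(2\Lambda)$ and $y=\gamma/(2\Lambda)$, so that $x+y\le\theta$. By the bound on $\rho_1$, the measure $\rho$ is at most $x^L\mu^{*L}$ plus a measure of mass at most
$$(x+y)^L-x^L\le Ly\theta^{L-1}\le\xi_L\gamma.$$
Finally $x^L\le\xi_L$. ∎

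**Lemma 5.2.** *Let $\mu$ be as in Lemma 5.1, and suppose $\xi_L\le1/2$. If a probability measure $\nu$ has $D_\gamma(\nu,T_{2h}\nu)\le2a$, then $\lambda=\nu*\mu^{*L}$ has $D_\gamma(\lambda,T_h\lambda)\le a+2\xi_L$.*

**Proof:** Take $r=e^{-a}$. The hypothesis gives $(\nu-r^2T_{2h}\nu)(B)\ge-\gamma(1-r^2)$ for all $B$. By (5),
$$(P\nu-rT_hP\nu)(B)\ge-\gamma(1-r).$$
This inequality survives convolution with $\kappa$, whose mass is at most $1$. So $\lambda_0=P\nu*\kappa$ satisfies
$$T_h\lambda_0(B)+\gamma\le e^a(\lambda_0(B)+\gamma).$$

We have $\lambda=\lambda_0+\nu*\rho$, and $(\nu*\rho)(B)\le\xi_L(\lambda(B)+\gamma)$ by Lemma 5.1. Therefore
$$(1-\xi_L)\big(T_h\lambda(B)+\gamma\big)\le T_h\lambda_0(B)+\gamma\le e^a\big(\lambda(B)+\gamma\big).$$
Since $(1-\xi_L)^{-1}\le e^{2\xi_L}$, this is one of the two required inequalities. The other follows by repeating the argument with $-h$. ∎

### 5.3 Summing over Scales

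**Proof of Lemma 3.4:** Choose $N\ge2$ with $\xi_N\le1/4$. Then $\xi_{Nj}\le\xi_N^j\le4^{-j}$. The weights in (3) sum to $1+2N$, so the series converges almost surely and in $L^q$, and the error bound holds.

Fix $s=s_i$. Let $W_j$ be the partial sum of (3) through scale $2^{-j}$, and put
$$a_j=D_\gamma(W_j,\ W_j+2^{-j}s).$$
Stability and $\Lambda\ge2$ give $a_0\le\ln\Lambda$. The vector $2^{-j}Y$ is $(\Lambda,\gamma)$-stable along $h=2^{-j}s$. So Lemma 5.2 gives $a_j\le a_{j-1}/2+2\cdot4^{-j}$, and hence $2^ja_j\le\ln\Lambda+2$ for all $j$. Since $W-W_j$ is independent of $W_j$,
$$D_\gamma(W,\ W+2^{-j}s_i)\le2^{-j}(2+\ln\Lambda).$$

The triangle inequality now proves the claim for every $v$ with dyadic rational coordinates. For an open set $B$, the function $w\mapsto\Pr[W+w\in B]$ is lower semicontinuous. The upper bound on $\Pr[W+\sum_iv_is_i\in B]$ therefore passes to all real $v$, and then to all Borel $B$ by outer regularity. Replacing $v$ by $-v$ gives the reverse inequality. ∎

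## 6. APPROXIMATE PRIVACY IS HEREDITARY PURE PRIVACY

We prove the two halves of Theorem 1.5. In both, $s_i=f_i/\varepsilon$.

### 6.1 From Pure to Approximate

Let $k=\lfloor\varepsilon/\delta\rfloor\ge2^{14}d^{1+c}$ and $\alpha>\mathrm{her}$. A list in $[n]^k$ involves a set $T$ of at most $k$ columns. Adding an $(\varepsilon,0)$-private noise for $F_T$ gives a $(1,0)$-private bit mechanism for this list, with error at most $\alpha$.

Apply Theorem 3.1 with $\tau=d/k$ and $\gamma=\delta/(2\varepsilon)$. Here $\tau\le\min\{2^{-14},k^{-c/2}\}$ and $\gamma\ge k^{-2}$, so $J\le\lceil4/c\rceil$. The resulting noise satisfies (1). ∎

### 6.2 From Approximate to Pure

We use the following published result. Here $jE$ denotes the $j$-fold sumset.

**Theorem 6.1** (Plünnecke's inequality, as in [Pet12]). *Let $A,E$ be finite nonempty subsets of an abelian group with $|A+E|\le\Lambda|A|$. Then some nonempty $A'\subseteq A$ satisfies $|A'+jE|\le\Lambda^j|A'|$ for all $j\ge1$.*

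Let $Z$ satisfy (1) and have error $\alpha<\infty$, and let $|T|\le\varepsilon/\delta$. Then $|T|\gamma\le1$. After adding an arbitrarily small independent Gaussian, we may assume that $Z$ has a density $\psi$.

**Step 1: A set with small boundary.** Let $\psi^+(u)$ be the maximum of $\psi$ over $u$ and the points $u\pm s_i$, $i\in T$. By (1), each of the $2|T|$ functions $(\psi(u\pm s_i)-e\,\psi(u))_+$ has integral at most $2\gamma$. Hence
$$\int\psi^+\le e+4|T|\gamma\le7.$$
Let $\psi_0$ equal $\psi$ on $\{\|u\|\le2\alpha\}$ and $0$ elsewhere. By Markov's inequality, $\int\psi_0\ge1/2$.

For $z\in\mathbb Z^T$ write $Gz=\sum_iz_is_i$, and let $E=\{0\}\cup\{\pm e_i:i\in T\}$. Choose a box $Q\subset\mathbb Z^T$ so large that $|Q+E|\le\frac87|Q|$. For $u\in\mathbb R^d$ and $t>0$, put
$$A_{u,t}=\{z\in Q:\ \psi_0(u+Gz)>t\}.$$
Every $z\in A_{u,t}+E$ lies in $Q+E$ and has $\psi^+(u+Gz)>t$. Therefore
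$$\iint|A_{u,t}|\,du\,dt\ge\frac{|Q|}2,\qquad\iint|A_{u,t}+E|\,du\,dt\le8|Q|.$$
It follows that some nonempty $A=A_{u,t}$ has $|A+E|\le16|A|$. Fix this $u$, and take $A'\subseteq A$ from Theorem 6.1.

**Step 2: Adding tails.** Let $V\in\mathbb Z^T$ have $\Pr[V=z]$ proportional to $32^{-\mathrm{dist}(z,A')}$, where the distance is in $\ell_1$. The normalizing constant is at least $|A'|$, so
$$\Pr[\mathrm{dist}(V,A')=j]\le32^{-j}\,\frac{|A'+jE|}{|A'|}\le2^{-j}.$$
The vector $Y=u+GV$ is $(32,0)$-stable along $s_i$ for each $i\in T$. We have $\|u+Gz\|\le2\alpha$ for $z\in A'$, and $\|s_i\|\le32\alpha$ by Fact 2.2. Thus
$$\|Y\|\le2\alpha+32\alpha\,\mathrm{dist}(V,A'),$$
which gives $\mathrm{err}(Y)\le C\alpha$.

**Step 3: Passing to real shifts.** Apply Lemma 3.4 to $Y$ and the vectors $s_i$, $i\in T$, with $\Lambda=32$ and $\gamma=0$. Since $2+\ln32<6$, the vector $6W$ is an $(\varepsilon,0)$-private noise for $F_T$. Its error is at most $C\alpha$. This completes the proof of Theorem 1.5. ∎
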